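# Team-Size Scaling of the Incremental Gain of Gated Graph Neural Networks on Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marino, Pacchierotti and Robuffo Giordano certify incremental input-to-state stability (δISS) of gated graph neural networks (GGNNs) by an ∞-norm contraction estimate, whose gain is independent of the number $N$ of agents. Contraction in a $p$-norm also bounds the gain, but at the cost of a factor $N^{1/p}$. We prove a matching lower bound.

We consider the full nonlinear network, started at rest, with bounded inputs and a bounded disturbance on its bias. The graphs switch arbitrarily, may be disconnected, and have support matrices with bounded row and column sums. Suppose that, up to some disturbance amplitude, the network contracts in some $p$-norm uniformly in $N$. Then, for all but countably many smaller amplitudes, its worst-case gain is $N^{1/p^*+o(1)}$, where $p^*$ is the supremum of the contracting exponents. With or without this hypothesis, an ∞-norm growth rate above one excludes every size-independent δISS estimate.

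Two examples need no disturbance. The first shows that the known threshold cannot be raised without losing the size-independent gain, even among networks that are δISS on every team. The second attains every growth exponent in $(0,1)$ with two features.

**Index Terms:** graph neural network, incremental stability, switching networks, lower bounds

## I. INTRODUCTION

A distributed controller is often designed for a few agents and deployed on many. Recurrent graph neural networks suit this practice, since one set of weights defines a dynamical system on every communication graph [2]. Stability of each team separately is then not enough. One also needs to know how the sensitivity of a single agent to perturbations grows with the team.

Marino, Pacchierotti and Robuffo Giordano [1] give conditions on the weights of a GGNN that imply δISS on time-varying graphs. Their argument is a one-step contraction estimate in a norm that takes the maximum over the agents. The resulting gain is independent of the team size, as required in string stability [3] and scalable ISS [4]. They note that the conditions may be conservative.

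Other contraction conditions for graph networks appear in [5]–[7], and [5] also gives a necessary condition on fixed regular graphs. Obstructions to scalability are known for linear agents on strings [8] and in consensus networks [9]. On fixed infinite graphs, the dependence of the Laplacian's $\ell^p$ spectrum on $p$ is studied in [10]. For matrix pencils evaluated at matrices of every size, a converse theorem for Euclidean contraction is proved in [11]. To our knowledge, no earlier work determines the growth of the gain with the team size for a general nonlinear network under switching.

The natural way to relax [1] is to allow several steps and to replace the maximum over the agents by a $p$-norm. The inequality $\|\cdot\|_\infty\le\|\cdot\|_p\le N^{1/p}\|\cdot\|_\infty$ then bounds the gain by $CN^{1/p}$. This step looks wasteful. We show that, whenever it applies, the best $p$ gives the true exponent, outside a countable set of disturbance amplitudes.

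The difficulty is that a failure of $p$-norm contraction may be spread thinly over a huge team, along a trajectory that never repeats. We extract from it a finite mechanism that can be repeated, and then regroup the agents so that the amplification reaches one of them. The tools are the joint spectral radius [12], [13], a rescaling argument in the spirit of [14], and a restricted weak-type estimate [15]. Joining trajectories by small jumps is the idea of chain recurrence [16].

Section II fixes the model. Section III states the results for one layer, and Sections IV and V treat deep networks and delays. Section VI solves two examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

A graph signal $\xi\in\mathbb R^{N\times F}$ assigns a vector $\xi_i\in\mathbb R^F$ to agent $i$. With $|\cdot|$ the Euclidean norm, we set
$$\|\xi\|_p=\Big(\sum_i|\xi_i|^p\Big)^{1/p},\qquad \|\xi\|_\infty=\max_i|\xi_i|.$$
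Linear maps $P$ on signals have $F\times F$ blocks $P_{ij}$ and carry the induced norms. We write $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. Constants never depend on $N$.

A support matrix $S$ defines graph filters $H_S(x)=\sum_{k=0}^KS^kxH_k$.

**Assumption 1.** The class $\mathcal S$ of admissible supports contains the $1\times1$ zero matrix, which represents an isolated agent. It is closed under direct sums and relabelling of the agents. The absolute row and column sums of its members are uniformly bounded.

This assumption holds throughout. For symmetric supports, the bound is Assumption 2 of [1], where disconnected graphs are also allowed. Examples are the Laplacians of all graphs with a given bound on the weighted degree, and the adjacency matrices or normalized Laplacians of all simple graphs with a given degree bound.

### A. Gated Graph Neural Network

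We write the layer of [1] in terms of its pre-activation $y$, and add a disturbance $d$ to its bias:
$$
\begin{aligned}
x&=\tanh y,\\
\hat q&=\sigma\big(\hat A_S(x)+\hat B_S(u)+\hat b\big),\qquad
\tilde q=\sigma\big(\tilde A_S(x)+\tilde B_S(u)+\tilde b\big),\\
y^+&=\hat q\circ A_S(x)+\tilde q\circ B_S(u)+b+d\;=:\;\Phi_S(y,u)+d .
\end{aligned}\tag{1}
$$
Here $\sigma$ is the logistic function, $\circ$ is the entrywise product, $u\in[-1,1]^{N\times G}$, and all agents share the biases. By Brouwer's theorem, an isolated agent with $u=0$ and $d=0$ has an equilibrium. We fix one, $\bar y$, and call it *rest*.

An *$\eta$-run* is a trajectory of (1), on a team of any size, that starts with every agent at rest and has $\|d(t)\|_\infty\le\eta$. The supports $S(t)\in\mathcal S$ and the inputs are arbitrary.

The general theorems use only three properties.

- **(P1)** $\Phi$ commutes with relabelling and acts separately on the parts of a direct sum.
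- **(P2)** $\Phi$ is smooth. For each $\eta$ there is $\Lambda\ge2$ such that, along $\eta$-runs, $|y_i|\le\Lambda$ and the row and column sums of the block norms of $\partial_y\Phi$ and $\partial_u\Phi$ are at most $\Lambda$. In the ∞-norm, $\partial_y^2\Phi$ is bounded on bounded sets, uniformly in $S$.
- **(P3)** An isolated agent with $u=0$ and $d=0$ can remain at rest.

Property (P2) follows from Assumption 1 and the boundedness of $\tanh$, $\sigma$ and their derivatives. By the Schur test, it gives $\|\partial_y\Phi\|_p\le\Lambda$ for every $p$.

### B. Incremental Gain

The δISS property of [1] is an estimate
$$\|x(t)-x'(t)\|_\infty\le\beta_\delta\big(\|x(0)-x'(0)\|_\infty,t\big)+\gamma_\delta\big(\sup_s\|u(s)-u'(s)\|_\infty\big)\tag{2}$$
with $\beta_\delta\in\mathcal{KL}$ and $\gamma_\delta\in\mathcal K_\infty$. We always compare trajectories with the same support sequence. The proof in [1] produces a linear $\gamma_\delta$, and we study the best slope.

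**Definition 1.** The gain $\Gamma_\eta(N)\in[0,\infty]$ is the least constant such that any two $\eta$-runs on $N$ agents with the same supports satisfy
$$\sup_t\|y(t)-y'(t)\|_\infty\le\Gamma_\eta(N)\,\sup_t\big(\|u(t)-u'(t)\|_\infty+\|d(t)-d'(t)\|_\infty\big).$$

Since $y$ is bounded, using $x$ instead changes the gain by at most a constant factor. The gain is nondecreasing in $\eta$. It is nondecreasing in $N$, because isolated agents can be added. It is at least one when $\eta>0$.

### C. Growth Rates

A *window* of length $\tau$ is the part of a run between times $t$ and $t+\tau$. Its *sensitivity* $P=\partial y(t+\tau)/\partial y(t)$ is a product of $\tau$ Jacobians.

**Definition 2.** Let $V_\eta(p,\tau)$ be the supremum of $\|P\|_p$ over all windows of length $\tau$ of all $\eta$-runs, on teams of every size. The growth rate is
$$r_\eta(p)=\lim_{\tau\to\infty}V_\eta(p,\tau)^{1/\tau}=\inf_{\tau\ge1}V_\eta(p,\tau)^{1/\tau}.$$
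The network *contracts in the $p$-norm* if $r_\eta(p)<1$.

The limit exists by submultiplicativity. The Riesz–Thorin theorem gives
$$r_\eta(p)\le r_\eta(p_0)^{1-s}\,r_\eta(p_1)^{s}\quad\text{if}\quad \frac1p=\frac{1-s}{p_0}+\frac s{p_1},\quad 0<s<1.\tag{3}$$
The constants due to real scalars and to the norm on $\mathbb R^F$ disappear in the limit.

## III. ONE-LAYER GGNN GAIN

We begin with the standard upper bound. The argument of [1] corresponds to $p=\infty$ and windows of length one.

**Theorem 1.** If $\eta\ge0$, $1\le p\le\infty$ and $r_\eta(p)<1$, then $\Gamma_\eta(N)\le CN^{1/p}$.

*Proof.* Interpolate linearly between the inputs and disturbances of two runs. Every intermediate trajectory is an $\eta$-run. Its derivative $\xi$ in the interpolation parameter satisfies $\xi(0)=0$ and
$$\xi^+=\partial_y\Phi\,\xi+\partial_u\Phi\,(u'-u)+d'-d.$$
Hence
$$\|\xi(t)\|_\infty\le\|\xi(t)\|_p\le\Lambda N^{1/p}\sum_{\tau\ge0}V_\eta(p,\tau)\,\sup_s\big(\|u(s)-u'(s)\|_\infty+\|d(s)-d'(s)\|_\infty\big).$$
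The series converges. Integrating over the parameter proves the claim. ∎

The main result is the converse.

**Theorem 2.** Let $0\le\eta<\eta'$ and $1<p\le\infty$, and suppose that $r_\eta(p)>1$. If $p<\infty$, suppose also that $r_{\eta'}(p_0)\le1$ for some $p_0\in[1,p)$. Then there are $c>0$ and $\beta>1/p$ such that
$$\Gamma_{\eta'}(N)\ge cN^{\beta}\qquad\text{for all }N.$$

The proof is in Appendices A and B. The margin $\eta'-\eta$ can be arbitrarily small.

**Theorem 3.** Suppose that $r_{\eta_0}(p_0)<1$ for some $\eta_0>0$ and $p_0\in[1,\infty]$. For $0\le\eta\le\eta_0$, define
$$\theta(\eta)=\inf\{1/p:\ 1\le p\le\infty,\ r_\eta(p)<1\}.$$
Then, for $0<\eta\le\eta_0$,
$$\sup_{\eta_1<\eta}\theta(\eta_1)\le\liminf_{N\to\infty}\frac{\log\Gamma_\eta(N)}{\log N}\le\limsup_{N\to\infty}\frac{\log\Gamma_\eta(N)}{\log N}\le\theta(\eta).$$
In particular, for all but countably many such $\eta$,
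$$\Gamma_\eta(N)=N^{\theta(\eta)+o(1)}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix $\eta_1<\eta$. If $\theta(\eta_1)=0$, use $\Gamma_\eta\ge1$.

Otherwise take $p$ with $0<1/p<\theta(\eta_1)\le1/p_0$. If $r_{\eta_1}(p)\le1$, then (3) gives contraction at every exponent strictly between $p_0$ and $p$. This would force $\theta(\eta_1)\le1/p$. Thus $r_{\eta_1}(p)>1$, and Theorem 2 gives $\Gamma_\eta(N)\ge cN^{1/p}$.

Finally, $\theta$ is nondecreasing, so it has at most countably many jumps. ∎

An unbounded slope would still leave room for a nonlinear estimate (2) that is uniform in $N$. The next result excludes this.

**Theorem 4.** Suppose that $\eta\ge0$ and $r_\eta(\infty)>1$. There is $\delta>0$ with the following property. For every $\varepsilon>0$, some $\eta$-run has a state whose perturbation by at most $\varepsilon$ causes a later deviation of at least $\delta$, both in the ∞-norm. The supports, inputs and disturbances are unchanged.

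In particular, if $r_0(\infty)>1$, no single $\beta_\delta$ satisfies (2) for all team sizes.

The proof is in Appendix C.

**Remark 1.** Apart from the marginal case $r_0(\infty)=1$, every size-independent δISS estimate therefore implies $V_0(\infty,\tau)<1$ for some $\tau$. This is a multi-step form of the contraction used in [1], restricted to runs from rest.

## IV. DEEP GGNN GAIN

In the deep network of [1], each of $M$ layers receives the updated state of the preceding layer. Stack the pre-activations of each agent, and add the disturbance to this stacked state after all layers have been updated. Properties (P1)–(P3) persist, so Theorems 1–4 apply.

Let $r^l_\eta(p)$ and $\theta^l(\eta)$ be defined from the Jacobians of layer $l$ with respect to its own state, along runs of the whole network.

**Theorem 5.** We have $r_\eta(p)=\max_l r^l_\eta(p)$. If all layers contract in a common $p_0$-norm at amplitude $\eta_0>0$, then
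$$\Gamma_\eta(N)=N^{\max_l\theta^l(\eta)+o(1)}$$
for all but countably many $\eta\in(0,\eta_0]$.

*Proof.* The Jacobians are block lower triangular in the layer index. The diagonal blocks of their products give $r_\eta\ge\max_l r_\eta^l$.

Conversely, each block of a product of length $\tau$ is a sum of at most $(\tau+2)^M$ terms. Each term has at most $M-1$ bounded off-diagonal factors, separated by single-layer sensitivities. Its norm is at most $C_\lambda\lambda^\tau$ for any $\lambda>\max_l r_\eta^l(p)$. This proves the equality.

By (3), the sets $\{1/p:r^l_\eta(p)<1\}$ are intervals. They all contain $1/p_0$, so their intersection has infimum $\max_l\theta^l(\eta)$. Now apply Theorem 3. ∎

Under this hypothesis, depth does not add the exponents of the layers, as a product of their gains would suggest.

## V. GGNN GAIN UNDER COMMUNICATION DELAY

The delayed model of [1] uses the filters
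$$\sum_{k=0}^K S(t)\cdots S(t-k+1)\,x(t-k)H_k.$$
Introduce registers with $z_1^+=x$ and $z_{k+1}^+=Sz_k$. The filter becomes $xH_0+\sum_{k\ge1}Sz_kH_k$. Delayed inputs and additional fixed delays are stored in the same way.

The enlarged update involves only the current support, and its registers are bounded by Assumption 1. It satisfies (P1)–(P3). Theorems 1–4 therefore hold for the enlarged state, provided the disturbance also acts on the registers.

## VI. EXAMPLES

Both examples have $b=0$, $\bar y=0$, and a *signal input* that enters (1) additively, exactly as $d$ does. Their growth rates do not depend on $\eta$, and do not change if the signal input is removed.

A 1-run of the network without this input is a 0-run of the full network, with $d$ renamed as the signal input. The lower bounds of Section III thus transfer to $\Gamma_0$. These examples need no disturbance and lie in the setting of [1].

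### A. Scalar Filter Example

Take $F=G=1$ and zero gate weights and biases, so that both gates equal $1/2$. With $A_S=2h(S)$ for a polynomial $h$, and $B_S(u)=2u$, the layer is
$$y^+=h(S)\tanh y+u.$$

**Proposition 1.** For this layer, $r_\eta(p)=\sup_{S\in\mathcal S}\|h(S)\|_p$.

*Proof.* The upper bound follows from $0<\tanh'\le1$. For the lower bound, take $S$ of size $n$ and a team indexed by $\{1,\dots,n\}^\tau$. At step $t$, let $S$ act on coordinate $t$. This support is a relabelled direct sum of copies of $S$. Along the zero run the sensitivity is $h(S)^{\otimes\tau}$, whose norm is at least $\|h(S)\|_p^\tau$. ∎

Let $\mathcal S$ consist of the adjacency matrices, divided by $\Delta\ge2$, of the simple graphs of degree at most $\Delta$. Take $h(\lambda)=a(1+\lambda-\lambda^2)$ with $a>0$.

The quantity in [1, Theorem 2] is then $\mathcal A_\delta=3a$. Here the support bound is read, as in the proof there, as a bound on $[I,S,S^2]$. Moreover,
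$$r_\eta(2)\le\max_{|\lambda|\le1}|h(\lambda)|=\frac{5a}4,\qquad r_\eta(\infty)\ge\Big(3-\frac2\Delta\Big)a.$$
The second inequality is the absolute row sum of $h(S)$ on the complete bipartite graph $K_{\Delta,\Delta}$.

The Euclidean estimate holds from every initial state, so every team is δISS when $\mathcal A_\delta<12/5$. Yet Theorems 2 and 4 apply as soon as $\mathcal A_\delta>3/(3-2/\Delta)$, and this number tends to one as $\Delta\to\infty$. Thus no threshold larger than one guarantees a size-independent gain, even among networks that are δISS on every team.

### B. Gated Routing Example

Let $\mathcal S$ consist of the Laplacians of the undirected graphs with nonnegative weights and weighted degrees at most one. Then $W=I-S$ is symmetric and stochastic.

Take two features, a gate input $u^0$, and a signal input $(u^1,u^2)$. For $a,\ell>0$, set
$$
c=x^1+Wx^2,\qquad z=\sigma(\ell u^0),\qquad
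y^+=\big(a\,z\circ c+u^1,\ \ a(1-z)\circ c+u^2\big).\tag{4}
$$
This is (1) with $K=1$, $\hat q=(\sigma(\ell u^0),\sigma(-\ell u^0))$ and $\tilde q=1/2$. Each agent keeps a share of its content $c_i$ and offers the rest to its neighbours. The share lies in $[1-g,g]$, where $g=\sigma(\ell)\in(1/2,1)$.

**Proposition 2.** Let $1/(2g)<a<1$. The network (4) is δISS on every team, and
$$\Gamma_0(N)=N^{1/p^*+o(1)},$$
where $p^*$ is the unique solution in $(1,\infty)$ of
$$(2ag)^{p}+\big(2a(1-g)\big)^{p}=2.\tag{5}$$
The same holds if the graphs are restricted to matchings with unit weights. For each fixed $g$, every exponent in $(0,1)$ occurs for some $a$.

*Proof.* Define the power mean
$$\nu(p)=\Big(\frac{(2g)^p+(2-2g)^p}{2}\Big)^{1/p}.$$
It increases strictly and continuously from $\nu(1)=1$ to $\nu(\infty)=2g$. We claim that $r_\eta(p)=a\nu(p)$.

The Jacobian of (4) factors through the variation $\dot c$ of the content, so it suffices to compute the growth rate of $\dot c$. Along any trajectory, since $0<\tanh'\le1$,
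$$|\dot c_i^+|\le a\sum_jW^+_{ij}\big(z_i|\dot c_i|+(1-z_j)|\dot c_j|\big),$$
where $W^+$ is the matrix of the next step.

Apply Jensen's inequality, sum over $i$, and pair the terms $(i,j)$ and $(j,i)$. This standard two-point reduction [17] gives
$$\|\dot c^+\|_p\le a\max_{z,z'\in[1-g,g]}\left\|\begin{pmatrix}z&1-z'\\1-z&z'\end{pmatrix}\right\|_p\|\dot c\|_p.$$
The case $p=\infty$ follows by a limit. By convexity, the maximum is attained at a corner. Two corners give doubly stochastic matrices, of norm one. Up to exchanging rows, the other two give
$$Z=\begin{pmatrix}g&g\\1-g&1-g\end{pmatrix},\qquad \|Z\|_p=\nu(p).$$
Thus $r_\eta(p)\le a\nu(p)$. The estimate holds from every initial state, so $p=1$ proves δISS for each team.

For equality, index the agents by $\{0,1\}^\tau$ and use zero signal input. At step $t$, match the agents along coordinate $t$. In the preceding step, give them the share $g$ or $1-g$ according to that coordinate. The state stays at zero, and $\dot c$ is mapped by $(aZ)^{\otimes\tau}$. This proves the claim.

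Equation (5) says that $a\nu(p)=1$, so Theorems 1 and 3 give the gain. Choosing $a=1/\nu(p^*)$ realizes any $p^*\in(1,\infty)$. ∎

**Remark 2.** The hypercube schedule in this proof has ∞-norm sensitivity of order $N^{\log_2(2ag)}$, and this exponent is strictly smaller than $1/p^*$. For $g=3/4$ and $a\to1$, it tends to about $0.585$, while the true exponent tends to $1$. The regrouping in Theorem 2 accounts for the difference. Equation (5) has the form of Kesten's equation for the tail exponent of a random linear recursion [18].

## VII. CONCLUSIONS

Under arbitrary switching, the size-independent guarantee of [1] cannot extend beyond ∞-norm growth rate one. For networks that contract in some $p$-norm, the exponent of the gain from rest is the reciprocal of the critical $p$, outside countably many disturbance amplitudes.

We have not determined the exponent for networks that contract in no $p$-norm, nor for general networks with no disturbance. The lower bound regroups agents freely, so it does not address graphs constrained by bounded robot speeds.

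## APPENDIX

### A. Two lemmas

The first lemma is a logarithmic form of the restricted weak-type argument of [15].

**Lemma 1.** Let $1<p\le\infty$ and $1/p+1/p'=1$. Let $H$ be a real matrix whose absolute row and column sums are at most $R\ge1$. Suppose that
$$\Big|\sum_{i\in E',\,j\in E}H_{ij}\Big|\le|E|^{1/p}|E'|^{1/p'}\tag{6}$$
for all nonempty $E,E'$. Then $\|H\|_p\le C_p(1+\log R)$.

*Proof.* If $p=\infty$, take $E'$ to be one row and $E$ its positive or its negative entries. This gives $\|H\|_\infty\le2$.

Let $p<\infty$ and $s=\min(1/p,1/p')$. The left side of (6) is also at most $R\min(|E|,|E'|)$. If $2^a\le|E|<2^{a+1}$ and $2^b\le|E'|<2^{b+1}$, it is therefore at most
$$\varphi(a-b)\,|E|^{1/p}|E'|^{1/p'},\qquad \varphi(j)=\min\{1,\,2R\,2^{-s|j|}\}.$$
Note that $\sum_{j\in\mathbb Z}\varphi(j)\le C_p(1+\log R)$.

Expand a vector $f\ge0$ in binary as $f=\sum_{k\in\mathbb Z}2^k\mathbf 1_{E_k}$. Then $\sum_k2^{kp}|E_k|\le\|f\|_p^p$. Let $f^*_a$ be the sum of $2^k|E_k|^{1/p}$ over those $k$ with $2^a\le|E_k|<2^{a+1}$. This sum is at most four times its term of largest $k$. Hence $\|f^*\|_p\le4\|f\|_p$.

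For $g\ge0$, define $g^*$ in the same way with $p'$. The Hölder and Young inequalities give
$$|g^\top Hf|\le\sum_{a,b}\varphi(a-b)f^*_ag^*_b\le16\|\varphi\|_1\|f\|_p\|g\|_{p'}.$$
Splitting general vectors into positive and negative parts completes the proof. ∎

Now fix $\eta<\eta'$, and take $\Lambda$ from (P2) at amplitude $\eta$. Partition the ball of radius $\Lambda$ in $\mathbb R^F$ into $L$ *cells* of diameter at most $\eta'-\eta$.

A *relay* is a window of an $\eta$-run together with two nonempty sets of agents:

- the *sources* $E$, which all begin the window in one cell $a$;
- the *sinks* $E'$, which all end the window in one cell $a'$.

If the window has sensitivity $P$, put
$$Q=\frac1{|E'|}\sum_{i\in E',\,j\in E}P_{ij},\qquad m=\frac{|E|}{|E'|}.$$
A variation $v$ at every source, and zero elsewhere, produces the mean variation $Qv$ at the sinks. Hölder's inequality gives
$$\|Q\|\le\|P\|_p\,m^{1/p}.\tag{7}$$

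A *loop* is a finite sequence of relays of a common length $\tau\ge1$, in which the sink cell of each relay is the source cell of the next, cyclically.

**Lemma 2.** If $1<p\le\infty$ and $r_\eta(p)>1$, some loop satisfies
$$\rho(Q_n\cdots Q_1)>(m_1\cdots m_n)^{1/p}.$$

We use two classical results.

- *Berger–Wang [12].* For a bounded set of square matrices of one size, $\lim_k\sup\|X\|^{1/k}=\limsup_k\sup\rho(X)^{1/k}$, where $X$ ranges over the products of $k$ members.
- *John [19].* For every norm $\|\cdot\|_*$ on $\mathbb R^F$, there is an invertible $T$ with $|Tv|\le\|v\|_*\le\sqrt F\,|Tv|$ for all $v$.

*Proof of Lemma 2.* Suppose that no such loop exists. Fix $\tau\ge1$ and put $R=\Lambda^\tau$.

*Step 1: a common norm.* To each relay of length $\tau$, associate the $LF\times LF$ matrix with block $m^{-1/p}Q$ in position $(a',a)$ and zeros elsewhere. By (7), these matrices have norm at most $R$.

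A product of them is nilpotent unless its relays form a loop. So every product has spectral radius at most one. By the Berger–Wang theorem,
$$\|v\|_*=\sup_{k\ge0}\ \sup_X\,2^{-k}|Xv|$$
is finite, where $X$ ranges over the products of length $k$. This is the Rota–Strang construction [13]. In this norm, each of our matrices has norm at most two.

Apply John's theorem to the restriction of the norm to each of the $L$ coordinate blocks. We obtain matrices $T_a$ such that, for every relay of length $\tau$,
$$\text{all entries of }\ m^{-1/p}\,T_{a'}QT_a^{-1}\ \text{ have modulus at most }\kappa:=2\sqrt F.\tag{8}$$
By the singular value decomposition, we may choose $T_a=D_aU_a$, with $U_a$ orthogonal and $D_a$ positive diagonal.

*Step 2: bounding the rescaling.* Sort the diagonal entries of all the $D_a$ together as $s_1\le\dots\le s_{LF}$. Replace them by
$$s'_1=1,\qquad s'_{k+1}/s'_k=\min\{s_{k+1}/s_k,\,R\}.$$
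Each entry in (8) has the form $(s_k/s_l)e$, where $|e|\le R$ and $e$ is unaffected by the replacement.

If $k\ge l$, the ratio does not increase. If $k<l$, it is either unchanged or becomes a number at most $1/R$, in which case the new entry has modulus at most one. Thus (8) still holds, and all singular values of the new $T_a$ lie in $[1,R^{LF}]$.

*Step 3: returning to the full sensitivity.* Take any window of length $\tau$. Let $a(i)$ and $a'(i)$ be the initial and final cells of agent $i$, and put
$$\tilde P_{ij}=T_{a'(i)}P_{ij}T_{a(j)}^{-1}.$$
Split $\tilde P$ into at most $(LF)^2$ scalar matrices $H$, according to the cell and feature of the row and of the column.

By (8), each $H/\kappa$ satisfies (6). Its absolute row and column sums are at most $R^{LF+1}$. Lemma 1 gives $\|\tilde P\|_p\le C\tau$, where $C$ depends on $p,L,F,\Lambda$ but not on $\tau$ or on the window.

Along consecutive windows of one run, the intermediate rescalings cancel. Hence
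$$V_\eta(p,k\tau)\le R^{LF}(C\tau)^k,$$
and $r_\eta(p)\le(C\tau)^{1/\tau}$. Letting $\tau\to\infty$ gives $r_\eta(p)\le1$, a contradiction. ∎

### B. Proof of Theorem 2

Take the loop of Lemma 2. Put $Q=Q_n\cdots Q_1$, $m=m_1\cdots m_n$ and $\varrho=\rho(Q)$, so that $\varrho>m^{1/p}$. Repeat the loop $k$ times to obtain stages $j=1,\dots,nk$.

*Step 1: the team.* We use $c_j$ copies of the relay of stage $j$, where
$$c_{nk}=1,\qquad c_j=\big\lceil c_{j+1}|E_{j+1}|/|E'_j|\big\rceil.\tag{9}$$
Stage $j$ then has at least as many sinks as stage $j+1$ has sources.

The source counts $w_j=c_j|E_j|$ satisfy $w_j\le m_jw_{j+1}+|E_j|$. Therefore $w_j\le Ck\max(1,m)^k$. Give each copy its own agents. The loop is fixed, so the total number of agents is
$$N_k\le Ck^2\max(1,m)^k.\tag{10}$$

*Step 2: the run.* Each relay is a window of a run from rest. Its copy waits at rest, with all agents isolated, and then reproduces that run. Choose the waiting times so that all windows of stage $j$ begin at time $t_0+(j-1)\tau$, for a sufficiently large $t_0\ge1$.

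For each $j<nk$, choose an injection $\pi_j$ from the sources of stage $j+1$ to the sinks of stage $j$. When stage $j$ ends, each selected sink takes over the role of the corresponding source: its links, inputs and disturbances.

The states of these two agents lie in the same cell. Add their difference to the sink's last disturbance of stage $j$, so that it arrives with exactly the state of the source it replaces. The resulting disturbance has norm at most $\eta'$. Agents that are no longer used are isolated and receive zero input and disturbance.

Every support is a relabelled direct sum of admissible supports. By (P1) and (P3), we have built an $\eta'$-run. Since the disturbance enters additively, every copy has exactly the sensitivity of its original window.

*Step 3: amplification.* Choose a unit vector $v$ with $|Q^kv|=\|Q^k\|\ge\varrho^k$. At time $t_0-1$, add $\varepsilon v$ to the disturbance of every source of stage 1. This is admissible for $|\varepsilon|\le\eta'-\eta$. Keep all other signals fixed, and let $\xi$ be the derivative of the run at $\varepsilon=0$.

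At time $t_0$, we have $\xi_i=v$ at the sources of stage 1 and $\xi_i=0$ elsewhere. In every stage, the agents other than the sources start their window with $\xi_i=0$, since they have had no contact with a perturbed agent.

Choose the injections independently and uniformly at random. Let $v_j$ be the expected mean of $\xi$ over the sinks of stage $j$, at the end of that stage. Then $v_1=Q_1v$.

Conditionally on $\pi_1,\dots,\pi_{j-1}$, each source of stage $j+1$ is replaced by a uniformly distributed sink. Its expected variation is therefore $v_j$, and linearity gives $v_{j+1}=Q_{j+1}v_j$. Thus $v_{nk}=Q^kv$.

For some choice of the injections, some final sink must have $|\xi_i|\ge\varrho^k$. By Definition 1,
$$\Gamma_{\eta'}(N_k)\ge\varrho^k.\tag{11}$$

*Step 4: $m>1$ when $p<\infty$.* Repeat the construction with $c_{nk}=\prod_{j=1}^{nk}|E'_j|$, so that no rounding occurs in (9). The ratio of initial sources to final sinks is then exactly $m^k$.

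For each choice of the injections, apply the Hölder estimate (7), with exponent $p_0$, to the entire window of length $nk\tau$. Taking expectations gives
$$\varrho^k\le|Q^kv|\le V_{\eta'}(p_0,nk\tau)\,m^{k/p_0}.$$
Take $k$th roots and use $r_{\eta'}(p_0)\le1$. We obtain $m^{1/p}<\varrho\le m^{1/p_0}$. Since $p_0<p$, this forces $m>1$.

*Step 5: conclusion.* We have $\varrho>\max(1,m)^{1/p}$, by Step 4 if $p<\infty$ and directly if $p=\infty$. Choose $\mu>\max(1,m)$ such that
$$\beta:=\frac{\log\varrho}{\log\mu}>\frac1p.$$
By (10), $N_k\le C\mu^k$. For large $N$, take the largest $k$ with $C\mu^k\le N$. Monotonicity in $N$ and (11) give
$$\Gamma_{\eta'}(N)\ge\mu^{\beta k}\ge\big(N/(C\mu)\big)^\beta.$$
The remaining values of $N$ are covered by $\Gamma_{\eta'}\ge1$, after decreasing the constant. ∎

### C. Proof of Theorem 4

We adapt the usual proof of instability by linearization [20, Sec. 5.1]. All signal norms here are ∞-norms.

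Put $r=r_\eta(\infty)$ and choose $1<\lambda<r<R<\lambda^2$. Then $r^\tau\le V_\eta(\infty,\tau)\le CR^\tau$ for every $\tau$.

Given $T$, take a window of length $T$ and count time from its start. It can be chosen together with a solution $\xi$ of its variational equation such that $\|\xi(0)\|=1$ and $\|\xi(T)\|\ge r^T/2$.

Let $t\in\{0,\dots,T\}$ maximize $\lambda^{-t}\|\xi(t)\|$, and rescale $\xi$ so that $\|\xi(t)\|=2\delta$. Then
$$\|\xi(s)\|\le2\delta\lambda^{s-t}\quad(s\le t),\qquad\|\xi(0)\|\le4\delta(\lambda/r)^T.$$

Let $e(s)$ be the true deviation caused by the initial perturbation $e(0)=\xi(0)$. We show by induction that $\|e(s)-\xi(s)\|\le\delta\lambda^{s-t}$ for $s\le t$. If this holds at all earlier times, then (P2) and variation of constants give
$$\|e(s)-\xi(s)\|\le C\sum_{j<s}R^{s-1-j}\big(3\delta\lambda^{j-t}\big)^2\le C'\delta^2\lambda^{2(s-t)},$$
where we used $R<\lambda^2$. The constant $C'$ is independent of $T$ and of $\delta\le1$, so the induction closes when $\delta\le\min(1,1/C')$.

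Thus $\|e(t)\|\ge\delta$, while $\|e(0)\|\to0$ as $T\to\infty$. Since $\tanh$ is bi-Lipschitz on bounded sets, the case $\eta=0$ contradicts any estimate (2) with a common $\beta_\delta$. ∎
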